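# Error Correction Properties of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph filter that separates two nearby eigenvalues is defeated by a perturbation of the graph as small as the gap between them. Gama, Bruna and Ribeiro argued that nonlinearities free graph neural networks (GNNs) from this trade-off. We prove a strong form of their thesis. On almost every $d$-regular graph, every filter, however selective, is computed exactly by a ReLU GNN of polynomial size. Its stability constant is exponentially small for all perturbations up to a radius that depends only on $d$. On a general unweighted graph, the attainable radius is governed by how close a partition of the nodes can come to being equitable, and eigenvalue gaps play no role. The radius is at least $1/(2\sqrt N)$ on $N$ nodes, and this order is optimal. A size-independent radius is also attained on every weighted graph after a random perturbation of its weights.

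## I. Introduction

Convolutional architectures are asked to do two things at once. They should ignore small deformations of the domain, and they should tell apart signals that differ only at high frequencies. Mallat's analysis of scattering transforms [2] explains why linear filters cannot do both, and how a nonlinearity helps.

Gama, Bruna and Ribeiro [1] carried this reasoning to graphs. They proved that GNNs built from smooth filters are stable, and observed that filters isolating a large eigenvalue are not. They then argued that a GNN recovers the lost selectivity through its nonlinearities. This last step rests on an illustration, and it leaves a basic question open. Given a graph and a selective filter, how large a perturbation can the best GNN withstand while still computing that filter?

Our main contribution is to show that on typical sparse graphs the answer depends neither on the filter nor on the number of nodes (Thm. 3). The result has two ingredients. The first is a GNN that corrects the perturbation, in the sense that it computes the nominal shift while having access only to the perturbed one. It succeeds up to a radius given by a graph parameter that we call rigidity, and no GNN can go further (Thm. 1). The second is a proof that random regular graphs have rigidity bounded away from zero (Thm. 2).

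Existing stability bounds control a filter through the variation of its frequency response, and a network through the filters it contains [1], [3], [5]–[7]. Such bounds deteriorate as the filters become selective. The closest result on discriminability is that of Pfrommer, Gama and Ribeiro [4]. They show that one nonlinear layer makes certain high-frequency differences visible at low frequencies, but give no margin and no perturbation size under which the difference survives. We know of no earlier bound on the stability of a GNN that is uniform in the selectivity of the map it computes.

Our arguments use several known ideas. The link between GNNs, color refinement and equitable partitions is from [8], [9], and approximately equitable partitions are studied in [10]. GNNs are known to simulate distributed algorithms and circuits [11], [12], and random hashing was used to simulate color refinement in [13]. We remove randomness as Adleman does [14], and restoring a signal by thresholding goes back to von Neumann [15]. Exact color refinement is understood on dense random graphs [16] and on random regular graphs of growing degree [17]. Backhausz and Szegedy [18] proved that random regular graphs are far from covering any *fixed* nontrivial weighted graph. We adapt their entropy argument in the last step of Thm. 2. What is new there is a single constant that holds for all partitions, with any number of classes.

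Sec. II defines the stability radius and recalls the limitation of filters. Sec. III gives the results for GNNs on unweighted, random regular and weighted graphs. Sec. IV discusses the role of the nonlinearity and Sec. V concludes. Proofs are in the appendices.

## II. Stability Radius of Graph Filters

A graph on $N\ge2$ nodes is represented by a real symmetric shift operator $S$, and a graph signal is a vector $x\in\mathbb R^N$. Norms are Euclidean for vectors and spectral for matrices. A graph filter is a matrix $H(S)=\sum_{k=0}^K h_kS^k$, with frequency response $h(\lambda)=\sum_k h_k\lambda^k$. We want to compute $H(S)x$ with an architecture that runs on a perturbed shift $\hat S$.

**Definition 1 (Stable realization).** A map $\Phi$ *realizes* $H(S)$ with constant $\eta$ and radius $r$ if

$$\|\Phi(\hat S,x)-H(S)x\|\le\eta\,\|\hat S-S\| \tag{1}$$

for all $\|x\|\le1$ and all symmetric $\hat S$ with $\|\hat S-S\|\le r$.

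Taking $\hat S=S$ shows that $\Phi$ equals the filter on the nominal graph, so it is exactly as discriminative. The perturbation may be dense and may depend on $\Phi$ and $x$. There is no second-order term in (1). All our maps are permutation equivariant, so (1) implies the same bound for the distances modulo permutation of [1].

A relative perturbation in the sense of [1] is $\hat S=S+ES+SE$ with $E$ symmetric. It satisfies $\|\hat S-S\|\le2\|S\|\|E\|$, so (1) covers that model too. The limitation of filters identified in [1] reads as follows.

**Proposition 1 (Filters are limited by eigenvalue gaps).** Let $\lambda\neq\lambda'$ be eigenvalues of $S$. There is $\hat S$ with $\|\hat S-S\|=|\lambda-\lambda'|$ such that every filter satisfies $\|H(\hat S)-H(S)\|\ge|h(\lambda)-h(\lambda')|$.

*Proof.* Let $v$ be a unit eigenvector for $\lambda$ and set $\hat S=S+(\lambda'-\lambda)vv^{\mathsf T}$. Then $H(\hat S)v=h(\lambda')v$. ∎

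For $\lambda\ne0$ this is a relative perturbation of size $|\lambda'-\lambda|/(2|\lambda|)$. A filter that passes one eigenvalue and blocks the next therefore fails completely at the scale of their gap.

## III. Stability Radius of Graph Neural Networks

A GNN starts from $X_0=x$ and computes feature matrices

$$X_\ell=\sigma\Big[\sum_k S^kX_{\ell-1}H_{\ell k}+\mathbf 1b_\ell^{\mathsf T}\Big], \tag{2}$$

where the sums are finite and $\sigma$ acts entrywise. The output $\Phi(S,x)$ is a linear combination of the last features. The *size* of the GNN is its number of coefficients. Our constructions use the ReLU, and our lower bounds hold for every $\sigma$.

**Remark 1 (Biases).** The biases $b_\ell$ do not take us outside the model of [1]. With the normalized Lipschitz nonlinearity $1+\max\{z,0\}$, a zero filter produces the constant feature.

### A. Rigidity of Graphs

For a partition $\mathcal P$ of the nodes, let $\Pi$ be the orthogonal projector onto the signals that are constant on its classes. The partition is *trivial* if it has one class and *discrete* if it has $N$ classes.

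**Definition 2 (Rigidity).** The *defect* of $\mathcal P$ is

$$\operatorname{def}(S,\mathcal P)=\|(I-\Pi)S\Pi\|.$$

The partition is *equitable* if its defect is zero. The *rigidity* $\rho(S)$ is the smallest nonzero defect of a partition, or $\infty$ if there is none.

A partition with small defect is a symmetry that a small perturbation can create. No GNN can break it afterwards.

**Proposition 2 (GNNs are limited by partitions).** For every partition there is $\hat S$ with $\|\hat S-S\|=\operatorname{def}(S,\mathcal P)$ such that every GNN and every filter satisfy

$$\max_{\|x\|=1}\|\Phi(\hat S,x)-H(S)x\|\ge\|(I-\Pi)H(S)\Pi\|.$$

*Proof.* See Appendix A. ∎

### B. Stability of GNNs on Unweighted Graphs

Let $\mathcal Z_N$ be the set of symmetric $N\times N$ integer matrices of norm at most $N$. It contains the adjacency and Laplacian matrices of all simple graphs on $N$ nodes. For perturbations smaller than $1/2$, Prop. 2 is the only obstruction on this set.

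**Theorem 1 (Stability threshold).**

(i) Let $h$ be a filter of order $K$ with $|h_k|\le M$, where $M\ge1$, and let $\gamma,\eta\in(0,1/2)$. There is one ReLU GNN, of size polynomial in $N$, $K$ and $\log(M/\gamma\eta)$, that for every $S\in\mathcal Z_N$ realizes $H(S)$ with constant $\eta$ and radius

$$\min\{\rho(S),1/2\}-\gamma .$$

For a given $S\in\mathcal Z_N$, any assignment of values in $[-1,1]$ to its distinct eigenvalues is the response of a filter with $K<N$ and $\log M=O(N^3\log N)$.

(ii) Let $\rho(S)<\infty$, and let $h$ take different values at different eigenvalues of $S$. There is $\eta_0>0$ such that no GNN of any size realizes $H(S)$ with radius $\rho(S)$ and constant below $\eta_0$. For $H(S)=S$ one can take $\eta_0=1$.

*Proof.* See Appendix C for (i) and Appendix A for (ii). ∎

When $\rho(S)\le1/2$ the threshold is exact. Below it, every filter can be given an arbitrarily small stability constant. At the threshold, no GNN computes the shift more stably than the linear shift does. The cap $1/2$ reflects the fact that one network serves all graphs, since adjacency matrices that differ in one edge are at distance one.

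**Corollary 1 (Worst-case radius).**

(i) For every $S\in\mathcal Z_N$, every response bounded by one on the spectrum is realized by a ReLU GNN of size $N^{O(1)}$ with constant $2^{-N}$ and radius $1/(2\sqrt N)$.

(ii) Let $S$ be the Laplacian of a cycle of large odd length $N$, and let $H(S)$ project onto its top eigenspace. Every GNN has $\|\Phi(\hat S,x)-H(S)x\|>1/3$ for some unit $x$ and some $\hat S$ with $\|\hat S-S\|\le3/\sqrt N$.

*Proof.* See Appendix C for (i) and Appendix A for (ii). ∎

### C. Stability of GNNs on Random Regular Graphs

The cycle is exceptional. In what follows $d\ge3$ is fixed, and $S$ is the adjacency matrix of a uniformly random simple $d$-regular graph. *With high probability* means with probability tending to one as $N\to\infty$ with $dN$ even.

**Theorem 2 (Random regular graphs are rigid).** There is $c_d>0$ such that, with high probability, every partition that is neither trivial nor discrete has defect at least $c_d$. In particular, $\rho(S)\ge c_d$.

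*Proof.* See Appendix D. ∎

Combining Thms. 1 and 2 gives our main result, which we state for relative perturbations.

**Theorem 3 (Stability and discriminability).** There is $\varepsilon_d>0$ such that the following holds with high probability. For every response $h$ bounded by one on the spectrum of $S$, there is a ReLU GNN $\Phi$ of size $N^{O(1)}$ with

$$\Phi(S,x)=H(S)x,\qquad\|\Phi(S+ES+SE,x)-\Phi(S,x)\|\le2^{-N}\|E\| \tag{3}$$

for all $\|x\|\le1$ and all symmetric $E$ with $\|E\|\le\varepsilon_d$.

*Proof.* Apply Thm. 1(i) with $\gamma=\frac12\min\{c_d,1/2\}$ and $\eta=2^{-N}/(2d)$. By Thm. 2 the radius is at least $\gamma$. Take $\varepsilon_d=\gamma/(2d)$. ∎

The response in Thm. 3 may isolate a single eigenvalue or change sign at every eigenvalue. By comparison, the spectrum of $S$ has a positive limiting density on $(-2\sqrt{d-1},2\sqrt{d-1})$ [19]. By Prop. 1, a linear filter with a sharp cutoff at any fixed nonzero point of this interval changes by one under a relative perturbation of size $o(1)$.

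The size of the network must grow with $N$, even when the filter is the shift itself.

**Proposition 3 (Size of stable realizations).** Let $S$ be the adjacency matrix of any $d$-regular graph, with $N$ large in terms of $d$. Suppose a GNN realizes $S$ with constant $\eta$ and radius $r$, and multiplies a signal by the shift $q$ times in total. Then $q\ge c'_d\min\{r^2N,\eta^{-2}\}$, where $c'_d>0$ depends only on $d$.

*Proof.* See Appendix A. ∎

### D. Stability of GNNs on Weighted Graphs

Integer weights are not essential if the GNN is designed for the graph at hand. Let $\rho_{\rm w}(S)$ be the smallest of the following numbers:

- (a) the defects of the partitions that are not discrete;
- (b) the norms of the blocks $S_{A,A^c}$, over nonempty proper node sets $A$;
- (c) the norms $\frac12\|S-P^{\mathsf T}SP\|$, over permutation matrices $P\ne I$.

**Theorem 4 (Weighted graphs).**

(i) For every real symmetric $S$, every filter, every $\eta>0$ and every $0\le r<\rho_{\rm w}(S)$, some ReLU GNN realizes $H(S)$ with constant $\eta$ and radius $r$.

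(ii) Let $N\ge4$ and $S=S_0+\tau W$, where $S_0$ is any symmetric matrix and $\tau>0$. Let $W$ be symmetric, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it. Then $\rho_{\rm w}(S)\ge c\tau$ with probability at least $1-8e^{-N}$, for an absolute constant $c>0$.

*Proof.* See Appendix E. ∎

The random part has norm about $2\tau$, so a fixed fraction of it becomes tolerance to adversarial perturbations. For filters nothing similar is possible, because most consecutive gaps of a bounded spectrum are $O(1/N)$.

## IV. Discussions

**Role of the nonlinearity.** A linear filter preserves every subspace that its shift preserves. Prop. 2 therefore holds for filters with $\Pi$ replaced by any orthogonal projector. The line spanned by the sum of two orthonormal eigenvectors has defect equal to half their gap, which gives back the trade-off. A pointwise nonlinearity need not preserve such a line. By Thm. 1, on unweighted graphs only the subspaces that come from partitions remain as obstacles. By Thm. 2, on a typical regular graph each of these is either invariant or far from invariant.

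**Separating the two largest eigenvalues.** This is the example of [1], and the advantage of GNNs on it can be exponential. Join two copies of $K_4$ by a long path with a middle node. The top adjacency eigenvalue is simple and at least $3$, so its symmetric eigenvector decays geometrically toward the middle. Zeroing the middle entry and changing the sign on one side gives an orthogonal vector with nearly the same Rayleigh quotient. The top gap is thus $2^{-\Omega(N)}$, and filters fail at that scale. A GNN separates the two eigenvectors up to radius $1/(2\sqrt N)$.

**Scope.** These theorems describe what the architecture can compute. The networks have large internal gains, and we do not claim that training finds them. The gains do not amplify noise in the input, since by (1) the whole map stays close to the linear filter. The constant $c_d$ given by our proof is very small. We do not prove a polynomial size bound in Thm. 4.

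## V. Conclusions

We showed that the trade-off between stability and discriminability disappears for GNNs on almost every regular graph of fixed degree, and on randomly perturbed weighted graphs. On unweighted graphs, rigidity replaces the eigenvalue gap as the limiting quantity, and the worst-case radius is of order $N^{-1/2}$. It remains open whether polynomial size suffices for weighted graphs, and whether error-correcting layers can be learned.

## Appendix A. Lower Bounds

*Proof of Prop. 2.* Let $\hat S=\Pi S\Pi+(I-\Pi)S(I-\Pi)$. The difference $S-\hat S$ consists of the two off-diagonal blocks, so its norm is the defect. The range of $\Pi$ contains $\mathbf 1$ and is preserved by $\hat S$ and by entrywise functions. For $x$ in this range, every feature and the output $\Phi(\hat S,x)$ lie in it. The error is then at least $\|(I-\Pi)H(S)x\|$. ∎

*Proof of Thm. 1(ii).* Take a partition of defect $\rho(S)$. The hypothesis on $h$ makes $S$ a polynomial in $H(S)$. Since $S$ does not preserve the range of $\Pi$, neither does $H(S)$. Prop. 2 gives the claim with $\eta_0=\|(I-\Pi)H(S)\Pi\|/\rho(S)$. ∎

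*Proof of Cor. 1(ii).* Partition the nodes $0,\dots,N-1$ by parity. Put $u=\mathbf 1/\sqrt N$, $y_j=(-1)^j/\sqrt N$ and

$$x=(y-u/N)/\sqrt{1-N^{-2}}.$$

Then $u,x$ is an orthonormal basis of the range of $\Pi$. We have $Su=0$, and $(S-4I)y$ has two nonzero entries, each of modulus $2/\sqrt N$. The defect is therefore at most $\sqrt{8/N}/\sqrt{1-N^{-2}}\le3/\sqrt N$.

The top eigenspace corresponds to the frequencies $\pi\pm\pi/N$. At each of them the Fourier coefficient of $y$ has modulus $1/(N\sin(\pi/2N))$. Hence $p=\|H(S)x\|^2\to8/\pi^2$. Since $H(S)x\perp u$, we get $\|(I-\Pi)H(S)x\|^2=p-p^2$, whose limit exceeds $0.15>1/9$. Apply Prop. 2. ∎

*Proof of Prop. 3.* Let $x$ have entries $\pm1/\sqrt N$, of which $\lfloor N/2\rfloor$ are negative. Let $R$ project onto the span of the $q$ signals that are shifted when the GNN runs on $(S,x)$.

Since $\operatorname{tr}R\le q$, at least $3N/4$ nodes have a closed neighborhood on which the diagonal of $R$ sums to at most $4(d+1)q/N$. Choose two such nodes $i,j$ at distance at least three with $x_i\ne x_j$. Let $S'$ be $S$ with the labels $i,j$ exchanged, and let $D=S'-S$. This matrix is supported on the two closed neighborhoods and has norm at most $2d$. Thus $\|DR\|\le2d\sqrt{8(d+1)q/N}$. Looking at a neighbor of $i$ gives $\|Dx\|\ge2/\sqrt N$.

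Set $\hat S=S+(I-R)D(I-R)$. Since $\hat SR=SR$, the run on $(\hat S,x)$ is identical to the run on $(S,x)$ and returns $Sx$. Moreover,

$$\|\hat S-S'\|\le2\|DR\|\le C_d\sqrt{q/N}.$$

By equivariance the GNN also realizes $S'$ with constant $\eta$ and radius $r$. So either $C_d\sqrt{q/N}>r$ or $2/\sqrt N\le\eta C_d\sqrt{q/N}$. ∎

## Appendix B. Simulation of Protocols by GNNs

For a step $\Delta\in(0,1]$ and a dither $\theta\in[0,1)$, define the quantizer $Q(y)=\Delta\lfloor y/\Delta+\theta\rfloor$. It satisfies $|Q(y)-y|\le\Delta$ and $Q(0)=0$. Its value is stored as the binary digits of an integer. The *margin* of a call to $Q$ is the distance from $y/\Delta+\theta$ to $\mathbb Z$.

A *protocol* runs on $(\hat S,x)$, with $\|\hat S\|\le N+1$ and $x\in[-1,1]^N$, in three stages.

1. Each node quantizes its input with step $\Delta_0$. We call the resulting signal $\bar x$.
2. In each round, each node applies a Boolean circuit to its stored bits and obtains one bit for each of several channels. The bits on a channel form a signal $u\in\{0,1\}^N$. Node $i$ stores $[\hat Su]_i$ quantized with step $\Delta$.
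3. Each node applies a last circuit and outputs an affine function of the resulting bits.

All nodes use the same circuits and dithers. These and the number of rounds are determined by a random seed. The input and each round have their own uniform dither, independent of the rest of the seed. The size of a protocol is the largest total number of gates, channels and stored bits at a node.

**Lemma 1.** Let $\mathcal F$ be a set of pairs $(S,\hat S)$ with $\|S\|\le N$ and $\|\hat S-S\|\le1$, in which $S$ takes at most $(2N+1)^{N^2}$ values. Suppose that, for each pair and each $x$, a protocol outputs $S\bar x$ with probability at least $0.9$. Then some ReLU GNN $\Gamma$, of size polynomial in $N$ and the size of the protocol, satisfies

$$\|\Gamma(\hat S,x)-Sx\|\le N\Delta_0\|\hat S-S\|\quad\text{for all }(S,\hat S)\in\mathcal F,\ x\in[-1,1]^N. \tag{4}$$

*Proof.* Let $n$ bound the number of quantizer calls over all nodes, and put $\mu=1/(40n)$.

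We first fix the seed. Boolean gates on inputs in $\{0,1\}$ are computed exactly by ReLUs, and real values are carried forward by $z=\sigma(z)-\sigma(-z)$. A quantizer call of margin at least $\mu$ is also computed exactly. To do so, add an integer offset to $y/\Delta+\theta$ to get $t\in[0,2^p)$. For $j=p-1,\dots,0$, take the digit

$$b_j=\min\{1,\max\{0,(t-2^j)/\mu\}\}$$

and replace $t$ by $t-2^jb_j$. A GNN of polynomial size therefore reproduces the run whenever all margins are at least $\mu$.

To the output of this GNN we add $\hat S(x-\bar x)$. If the run is correct and is reproduced, the sum is

$$S\bar x+\hat S(x-\bar x)=Sx+(\hat S-S)(x-\bar x). \tag{5}$$

Each entry of (5) is within $\sqrt N\Delta_0\|\hat S-S\|$ of the corresponding entry of $Sx$.

Call a seed *good* for a triple $(S,\hat S,x)$ if the run is correct and all margins are at least $2\mu$. The input of each quantizer is independent of its dither, so a seed is good with probability at least $0.9-4\mu n=0.8$. Suppose the entries of $\hat S$ and $x$ move by at most $\mu\min\{\Delta,\Delta_0\}/N$. By induction over the rounds, a good seed then produces the same bits, with all margins at least $\mu$.

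Take a grid of this mesh. For each $S$, choose one admissible triple in every cell that contains one. The logarithm of the number of chosen triples is polynomial. Among $n'$ independent seeds, the probability that at most half are good for a given triple is at most $e^{-0.18n'}$, by Hoeffding's inequality. Hence, for a polynomial odd $n'$, some list of seeds has a good majority at every chosen triple.

Run the corresponding GNNs in parallel and take the entrywise median, using a sorting network of minima and maxima. At every admissible triple, more than half of the outputs have the form (5). The median obeys the same entrywise bound, which gives (4). ∎

**Lemma 2.** Suppose (4) holds with $N\Delta_0\le1$, and let $h$ have order $K$ and $|h_k|\le M$. A ReLU GNN made from $K$ copies of $\Gamma$ satisfies (1) on $\mathcal F$ with $\eta=(K+1)M(2N)^KN\Delta_0$.

*Proof.* Put $u_0=x$ and $u_{k+1}=\Gamma(\hat S,u_k)/(2N)$. By induction, $\|u_k\|\le1$ and $\|u_k-(S/2N)^kx\|\le N\Delta_0\|\hat S-S\|$. Output $\sum_kh_k(2N)^ku_k$. ∎

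Both of our protocols start with color refinement on the perturbed graph. We write $\mathbf 1_b$ for the indicator of the nodes of color $b$, and $n_b$ for their number.

**Lemma 3.** There is a protocol, of size polynomial in $N$ and $\log(1/\Delta\Delta_0)$, that assigns to each node one of $O(N^3)$ colors. With probability at least $0.95$, the following hold.

- The signal $\bar x$ is constant on color classes.
- For all colors $a,b$, every node $i$ of color $a$ has stored the same number $z_{ab}$, and $|z_{ab}-[\hat S\mathbf 1_b]_i|\le\Delta$.

In that event the partition $\mathcal P$ into color classes satisfies, for every $S$,

$$\operatorname{def}(S,\mathcal P)\le\|\hat S-S\|+N\Delta. \tag{6}$$

*Proof.* Let $T=40N$, and let $m$ be the least power of two with $m\ge40N^2(T+1)$. A hash is a fresh uniformly random $\mathbb F_2$-linear map from bit strings to the $m$ colors. It sends two distinct strings to the same color with probability $1/m$.

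The first color of node $i$ is the hash of $\bar x_i$. In each round, channel $b$ carries $\mathbf 1_b$. The next color of a node is the hash of its current color together with the $m$ values it receives.

Over $T$ rounds, a collision occurs with probability at most $1/40$. Without collisions each partition refines the previous one, so at most $N-1$ rounds split a class. Stop after a round chosen uniformly from $\{1,\dots,T\}$, and keep the colors used in that round. With probability at least $0.95$ there is no collision and this round splits no class. This gives both properties.

They imply $\|(I-\Pi)\hat S\mathbf 1_b\|\le\sqrt N\Delta$ for each of the at most $N$ classes. Bounding the spectral norm by the Frobenius norm gives $\operatorname{def}(\hat S,\mathcal P)\le N\Delta$, and (6) follows. ∎

## Appendix C. Stability on Unweighted Graphs

*Proof of Thm. 1(i).* Let $\mathcal F$ consist of the pairs with $S\in\mathcal Z_N$ and $\|\hat S-S\|\le\min\{\rho(S),1/2\}-\gamma$. Choose $\Delta_0$ so that Lemma 2 gives the constant $\eta$. Then $\log(1/\Delta_0)$ is polynomial in the stated parameters. By Lemmas 1 and 2, it suffices to give a protocol of polynomial size that outputs $S\bar x$.

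Run Lemma 3 with $\Delta$ the largest power of two not exceeding $\gamma/(10N^3)$, and suppose it succeeds. By (6) the defect of $\mathcal P$ is below $\rho(S)$, so it is zero. Hence $S\mathbf 1_b$ takes a constant integer value $q_{ab}$ on class $a$. Put $\hat q_{ab}=\mathbf 1_a^{\mathsf T}\hat S\mathbf 1_b/n_a$ and $\nu=n_b/n_a$. Then

$$q_{ab}=\nu q_{ba},\qquad\hat q_{ab}=\nu\hat q_{ba},\qquad|z_{ab}-\hat q_{ab}|\le\Delta,\qquad|\hat q_{ab}-q_{ab}|\le(\tfrac12-\gamma)\sqrt\nu. \tag{7}$$

If $q_{ab}\ne0$, then $q_{ba}$ is a nonzero integer, so $\sqrt\nu\le|q_{ab}|$ and $|\hat q_{ab}|\ge1/2$. Likewise $|\hat q_{ba}|\ge1/2$. Therefore $q_{ab}=0$ whenever $|z_{ab}|<0.4$ or $|z_{ba}|<0.4$.

We add one round, with a group of channels for each ordered pair of colors $(b,a)$. On this group, the nodes of color $b$ send the digits of $z_{ba}$ and of their common value $\bar x(b)$. All other nodes send zeros. Each channel of the group thus carries either $0$ or $\mathbf 1_b$. A node of color $a$ with $|z_{ab}|\ge0.4$ stores zero in the first case and a nonzero value in the second. It therefore learns $z_{ba}$ and $\bar x(b)$.

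It remains to find $q_{ab}$ when $|z_{ab}|$ and $|z_{ba}|$ are both at least $0.4$. By (7),

$$|z_{ab}/z_{ba}-\nu|\le(1+N)\Delta/0.4<1/(2N^2).$$

Distinct fractions with denominators at most $N$ differ by at least $1/N^2$, so the node determines $\nu$ exactly. If $\nu\le1$, then $q_{ab}$ is the integer nearest to $z_{ab}$, by (7). If $\nu>1$, then $q_{ba}$ is the integer nearest to $z_{ba}$, and $q_{ab}=\nu q_{ba}$.

A node $i$ of color $a$ now outputs $\sum_bq_{ab}\bar x(b)=[S\bar x]_i$, an integer multiple of $\Delta_0$. All these operations have circuits of polynomial size that do not depend on $S$.

For the last assertion, the minimal polynomial of $S$ is monic, has integer coefficients and has simple roots. Its discriminant is a nonzero integer. All eigenvalues lie in $[-N,N]$, so distinct ones differ by at least $(2N)^{-N^2}$. Lagrange interpolation then gives $K<N$ and $\log M=O(N^3\log N)$. ∎

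*Proof of Cor. 1(i).* If a partition is not equitable, some integer vector $S\mathbf 1_b$ is not constant on some class. Its distance to the range of $\Pi$ is at least $1/\sqrt2$, while $\|\mathbf 1_b\|\le\sqrt N$. Thus $\min\{\rho(S),1/2\}\ge1/\sqrt{2N}$. Apply Thm. 1(i) with $\gamma=0.2/\sqrt N$. ∎

## Appendix D. Rigidity of Random Regular Graphs

We first give a small defect a combinatorial meaning. Let $m_{vb}$ be the number of neighbors of node $v$ in class $b$.

**Lemma 4.** Let a partition of a $d$-regular graph have defect at most $\varepsilon$, and suppose $\delta=20d^2\varepsilon^2<1$. There are integers $r_{ab}\ge0$ with the following properties.

1. The relation $r_{ab}\ge1$ is symmetric. When it holds we call $a$ and $b$ *linked*, and then $n_a\le2d\,n_b$.
2. Call a node $v$ of class $a$ *irregular* if $m_{vb}\ne r_{ab}$ for some $b$. Class $a$ has at most $\delta n_a$ irregular nodes.
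3. Each class is linked to at least one and at most $d$ classes.

*Proof.* Let $q_{ab}$ be the mean of $m_{vb}$ over class $a$, and let $r_{ab}=\lfloor q_{ab}+1/2\rfloor$. Call a node $v$ of class $a$ *$b$-bad* if $m_{vb}\ne r_{ab}$. Such a node has $|m_{vb}-q_{ab}|\ge1/2$. Since $\|(I-\Pi)S\mathbf 1_b\|^2\le\varepsilon^2n_b$, the whole graph has at most $4\varepsilon^2n_b$ nodes that are $b$-bad.

If $r_{ab}\ge1$, then $d\,n_b\ge n_aq_{ab}\ge n_a/2$. Also, at least $n_a/(2d)>4\varepsilon^2n_a$ nodes of $b$ have a neighbor in $a$. They cannot all be $a$-bad, so $r_{ba}\ge1$. This proves 1.

Since $\sum_bq_{ab}=d$, class $a$ is linked to at most $2d$ classes, each of size at most $2d\,n_a$. At most $16d^2\varepsilon^2n_a$ nodes are bad for one of these. A node of $a$ that is bad for an unlinked class has a neighbor in that class, and this neighbor is $a$-bad. There are at most $4d\varepsilon^2n_a$ such nodes. This proves 2.

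Each class therefore has a node that is not irregular. Hence $\sum_br_{ab}=d$, which proves 3. ∎

We use the configuration model, in which $d$ half-edges at each node are paired uniformly at random. The result is simple with probability bounded away from zero, and it is then uniform [20]. So it suffices to bound probabilities in this model.

Given a coloring of the nodes, let $Y_0$ be the color of a uniform node, and let $Y_1,\dots,Y_d$ be the colors of its neighbors in random order. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Both parts of the next lemma are known, the second from [18].

**Lemma 5.** The following hold with high probability.

1. For some $\beta=\beta(d)>0$, every set of $s\le\beta N$ nodes spans at most $1.1s$ edges.
2. For fixed $k$ and $\xi>0$, every coloring with at most $k$ colors satisfies $\mathsf H(Y_0,\dots,Y_d)\ge\frac d2\mathsf H(Y_0,Y_1)-\xi$.

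*Proof.* For $s\le N/4$, the expected number of sets violating 1 is at most $(eN/s)^s2^{ds}(2s/N)^{1.1s}$. For small $\beta$, the sum over $s\le\beta N$ tends to zero.

For 2, assign to each node the word formed by its color and the colors at the other ends of its half-edges. There are polynomially many empirical laws of words. Each is realized by at most $\exp(N\mathsf H(Y_0,\dots,Y_d))$ assignments, since randomizing the order only increases entropy. Put $e_{ab}=dN\Pr(Y_0=a,Y_1=b)$. By Stirling's formula, the pairing is consistent with a given assignment with probability at most

$$\frac{\prod_{a<b}e_{ab}!\,\prod_a(e_{aa}-1)!!}{(dN-1)!!}=\exp\Big(-\frac{dN}2\mathsf H(Y_0,Y_1)+O(\log N)\Big).$$

A union bound finishes the proof. ∎

For a partition, define

$$w_a=\ln(N/n_a),\qquad G=\sum_a(n_a-1)w_a .$$

The next lemma excludes partitions that place many nodes in small classes other than singletons.

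**Lemma 6.** There is $C=C(d)>0$ such that, with high probability, every partition having the properties in Lemma 4 with $\delta\le1/(4d)$ satisfies $G\le CN$.

*Proof.* Put $F=\sum_an_aw_a$ and $F_0=\sum_aw_a$, so that $G=F-F_0$. Implied constants depend only on $d$. There are at most $2^N$ multisets of class sizes. Fix one, with $k_s$ classes of size $s$, and put $p_s=sk_s/N$.

*Partitions.* Their number is $N!/(\prod_an_a!\prod_sk_s!)$, and $N!/\prod_an_a!\le e^F$. Using $p\ln(1/p)\le\sqrt p$ and the Cauchy–Schwarz inequality,

$$F_0-\sum_sk_s\ln k_s=N\sum_s\frac{p_s}s\ln\frac1{p_s}\le N\sum_s\frac{\sqrt{p_s}}s\le2N .$$

Hence there are at most $\exp(G+O(N))$ partitions.

*Links.* Linked classes satisfy $|w_a-w_b|\le\ln2d$. Orient the links between distinct classes arbitrarily. The self-links and the out-degrees can be specified in $e^{O(N)}$ ways. The head of a link with tail $a$ has size at least $n_a/(2d)$, so it is one of at most $2de^{w_a}$ classes. Each class has at most $d$ links, so the sum of $w$ over all tails is at most $\frac d2F_0+O(N)$. Hence there are at most $\exp(\frac d2F_0+O(N))$ link relations.

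*Pairings.* Call an edge *good* if it joins linked classes. All edges at a node that is not irregular are good. Class $a$ has at most $2\delta(n_a-1)$ irregular nodes, because singletons have none. The sum of $w$ over the half-edges of good edges is thus at least $d(F-2\delta G)$. Orient the good edges. The sum of $w$ over their tails is then at least $\frac d2F-d\delta G-O(N)$.

There are $e^{O(N)}$ ways to mark the half-edges as tails, heads or neither. A tail in class $a$ has at most $2d^3n_a=2d^3Ne^{-w_a}$ possible partners. Each remaining edge accounts for at most $dN$ choices. Since $(dN-1)!!\ge N^{dN/2}e^{-O(N)}$, a pairing of this kind occurs with probability at most $\exp(-\frac d2F+d\delta G+O(N))$.

The product of the three bounds is

$$\exp\big((1-\tfrac d2+d\delta)G+O(N)\big)\le\exp(-G/4+O(N)).$$

For large $C$, the sum over multisets with $G>CN$ tends to zero. ∎

*Proof of Thm. 2.* Put $\alpha=\min\{\beta/(d+1),1/(4d)\}$. We will choose $\delta\le1/(4d)$ depending only on $d$, and set $c_d=\sqrt{\delta/(20d^2)}$. Suppose a partition that is neither trivial nor discrete has defect below $c_d$. Apply Lemma 4 with $\varepsilon=c_d$, and assume the conclusions of Lemmas 5 and 6. Write $\pi_a=n_a/N$.

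*Step 1: every class has $\pi_a\le1-\alpha$.* Otherwise the complement $A$ of class $a$ satisfies $0<|A|<\alpha N$. No class in $A$ is large enough to be linked to $a$. So only irregular nodes of $A$ have neighbors in $a$, and at most $d\delta|A|\le|A|/4$ edges leave $A$. But by Lemma 5, at least $(d-2.2)|A|\ge0.8|A|$ edges leave $A$.

*Step 2: at least $\alpha N$ nodes lie in classes of size two or more.* Let $U\neq\emptyset$ be the set of these nodes, and suppose $|U|<\alpha N$. Let $e\le d|U|$ be the number of edges leaving $U$, and let $B$ be the set of their outer endpoints.

A node $v\in B$ is a singleton class, and it is linked to some class $b\subseteq U$. Then $n_b\le2d$, so $b$ has no irregular nodes and all its nodes are adjacent to $v$. Hence $|B|\le e/2$.

The set $U\cup B$ has at most $|U|+e/2\le\beta N$ nodes and spans at least $(d|U|+e)/2$ edges. Its ratio of edges to nodes is at least $2d/(d+2)\ge1.2$. This contradicts Lemma 5.

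*Step 3: reduction to boundedly many colors.* Lemma 6 gives

$$\sum_{n_a\ge2}\pi_aw_a\le2C. \tag{8}$$

By Step 2, some class $a_0$ has $w_{a_0}\le2C/\alpha$. Thus $\pi_{a_0}\ge p_0:=e^{-2C/\alpha}$.

Put $\ell=\ln2d$, and let $j_0$ be the least integer with $j_0\ell\ge2C/\alpha+\ell$. Let $\mu_j$ be the fraction of nodes in classes with $j\ell<w_a\le(j+1)\ell$. Fix an integer $J$. For large $N$, singletons do not contribute to $\mu_j$ when $j<j_0+J$. By (8), some $j\in[j_0,j_0+J)$ then satisfies $j\ell\mu_j\le2C/J$.

Give each class with $w_a\le j\ell$ its own color, and give all other nodes the color $*$. This uses at most $e^{j\ell}+1\le e^{2j\ell}$ colors. The class $a_0$ and the classes linked to it have their own colors.

Consider a node that is not irregular and is not counted by $\mu_j$. Its color determines the multiset of colors of its neighbors. In particular, if its color is $*$, then all its neighbors have color $*$. Hence $Y_d$ can be predicted from $Y_0,\dots,Y_{d-1}$ with error probability at most $\delta+\mu_j$. Let $h_2$ denote binary entropy. If $\delta+2C/J\le1/2$, Fano's inequality gives

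$$\mathsf H(Y_d\mid Y_0,\dots,Y_{d-1})\le h_2(\delta+2C/J)+2\delta(j_0+J)\ell+4C/J. \tag{9}$$

Given $\xi>0$, we make the right side at most $\xi$ by taking first $J$ large and then $\delta$ small.

*Step 4: the entropy argument.* Since $d-1\ge2$, subadditivity and (9) yield

$$\mathsf H(Y_0,\dots,Y_d)\le\mathsf H(Y_0)+(d-1)\mathsf H(Y_1\mid Y_0)-\mathsf I(Y_1;Y_2\mid Y_0)+\xi .$$

All the $Y_i$ have the same law. Comparing with Lemma 5, applied with $k=(2d)^{2(j_0+J)}$, we obtain

$$(\tfrac d2-1)\,\mathsf I(Y_0;Y_1)+\mathsf I(Y_1;Y_2\mid Y_0)\le2\xi .$$

The relative entropy of $(Y_0,Y_1,Y_2)$ with respect to the product of its marginals equals $2\mathsf I(Y_0;Y_1)+\mathsf I(Y_1;Y_2\mid Y_0)$, which is at most $8\xi$. By Pinsker's inequality, the two laws are within $2\sqrt\xi$ in total variation.

Let $b$ be linked to $a_0$, and put $t=r_{a_0b}\in\{1,\dots,d\}$ and $\zeta=\delta+2\sqrt\xi/p_0$. Condition on $Y_0=a_0$ and consider the events $Y_1=b$ and $Y_1=Y_2=b$. This gives

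$$\Big|\frac td-\pi_b\Big|\le\zeta,\qquad\Big|\frac{t(t-1)}{d(d-1)}-\pi_b^2\Big|\le\zeta .$$

If $t=d$, Step 1 gives $\zeta\ge\alpha$. If $t<d$, then

$$3\zeta\ge\frac{t^2}{d^2}-\frac{t(t-1)}{d(d-1)}=\frac{t(d-t)}{d^2(d-1)}\ge\frac1{d^2}.$$

The numbers $\alpha$, $C$ and $p_0$ depend only on $d$. Choose $\xi$, then $J$, then $\delta$, so that (9) is at most $\xi$ and $\zeta<\min\{\alpha,1/(3d^2)\}$. Both cases are then impossible.

The trivial and discrete partitions of a regular graph are equitable, so $\rho(S)\ge c_d$. ∎

## Appendix E. Stability on Weighted Graphs

*Proof of Thm. 4(i).* A rescaling of the shift can be absorbed in the coefficients, so assume $\|S\|\le1$. Then $\rho_{\rm w}(S)\le1$. By Lemmas 1 and 2 it suffices to give, for every $\Delta_0$, a protocol that outputs $S\bar x$ whenever $\|\hat S-S\|\le r$.

Put $\gamma=\rho_{\rm w}(S)-r$. Run Lemma 3 with $\Delta=\gamma/(16N)$, and suppose it succeeds. By (6) and (a), the partition is discrete. Each node thus has its own color and knows its row of $\hat S$, indexed by colors, to within $\Delta$.

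Give each color its own channels. A node of color $a$ can read the bits sent by the node of color $b$ whenever $|z_{ab}|\ge8\Delta$. By (b), every block $\hat S_{A,A^c}$ has norm at least $\gamma$, so it has an entry of modulus at least $\gamma/N=16\Delta$. The pairs that can read each other therefore form a connected graph. After $N$ rounds of forwarding, every node knows the whole table $(z_{ab})$ and all the values $\bar x(b)$.

Under the true bijection from colors to nodes, the table is within $r+N\Delta<\rho_{\rm w}(S)$ of $S$. By (c), no other bijection has this property. A lookup table therefore gives each node its index $i$ and the vector $\bar x$.

The last circuit outputs the indicators of the possible indices, together with their products with the digits of $\bar x$. The number $[S\bar x]_i$ is an affine function of these bits. ∎

*Proof of Thm. 4(ii).* Put $r=c\tau$. To each object in (a)–(c) we attach an integer $s\ge1$ and a subspace $V$ of symmetric matrices, of dimension $D\ge sN/12$. They will have the property that, if the number attached to the object is below $r$, then the projection of $S$ onto $V$ has squared Frobenius norm at most $8sr^2$.

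In cases (a) and (b), let $\Pi$ be the projector of the partition or the coordinate projector of $A$, and let $k$ be its rank. Take $s=\min\{k,N-k\}$, and let $V$ consist of the symmetric matrices that are block off-diagonal with respect to $\Pi$. Then $D=k(N-k)$, and the projection of $S$ has rank at most $2s$ and norm below $r$.

In case (c), let $s$ be the number of nodes moved by $P$. Then $P$ moves at least $s(N-2)/2$ unordered pairs of distinct nodes. From its cycles on these pairs, choose $D\ge s(N-2)/6$ disjoint couples $(f,Pf)$. Let $V$ be spanned by the differences of their symmetric indicator matrices. The squared norm of the projection is

$$\sum(S_f-S_{Pf})^2\le\|S-P^{\mathsf T}SP\|_F^2\le2s(2r)^2,$$

because $S-P^{\mathsf T}SP$ has rank at most $2s$.

The projection of $S$ onto $V$ is Gaussian with covariance $(2\tau^2/N)I$. Multiplying its maximal density by the volume of the ball bounds the probability of each event by

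$$\Big(\frac{8e\,sr^2N}{2\tau^2D}\Big)^{D/2}\le(48e\,c^2)^{sN/24}\le e^{-3sN},$$

for a small absolute constant $c$.

For a given $s$ there are at most $s^N+N^{2s}$ partitions, $N^s$ cuts and $N^s$ permutations. This is at most $4e^{2sN}$ objects in all. The total probability is at most $\sum_{s\ge1}4e^{-sN}\le8e^{-N}$. ∎
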